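\documentclass{article}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\iid}{i.i.d.\@}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Private Mean Estimation with Dependent Data:\\ An Elementary Proof}
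\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sensitive datasets often contain dependent observations. \citet{roth2025} proved high-probability and mean squared error (MSE) bounds for a differentially private Winsorized mean of such data. Their analysis shows that a private histogram learns all bin probabilities, using a Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for log-Sobolev measures. We give an elementary proof of both bounds, for the same estimator, in which no bin probability is estimated. It rests on one lemma about a fixed dataset: any bin that the histogram returns contains an observation, and one crowded bin makes it likely that some bin is returned. The argument also gives more. The high-probability bound holds under arbitrary dependence. The MSE bound needs only sub-Gaussian linear combinations, holds with or without sample splitting, and has no logarithm in its statistical term.
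\end{abstract}

\section{Introduction}

A standard way to estimate a mean under differential privacy (DP) is to locate the data roughly, project them onto a short interval at that location, and release a noisy average. \citet{karwa2018} find the location with a stable histogram, which requires no prior bound on the data or their mean. \citet{roth2025}, abbreviated RA below, extended this method from \iid{} Gaussians to dependent observations. Their two main results are a high-probability bound (RA, Theorem 4.2) and an MSE bound (RA, Theorem 4.3). Their guarantees for regression and user-level estimation in the central model are derived from these.

RA compare noisy bin frequencies with empirical ones and empirical frequencies with population masses, uniformly over all bins. A gap between the masses then shows that the largest noisy frequency belongs to a bin near the mean. The second comparison uses the DKW-type inequality of \citet{bobkov2010}, which requires a log-Sobolev inequality and a Lipschitz distribution function. The MSE bound further uses sample splitting, a conditional bias-variance decomposition and fourth moments of a maximum.

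We observe that it does not matter which bin wins. The winning bin contains an observation, so a point can only be clipped if it is far from some observation. This leads to the following contributions.

\begin{enumerate}[(a)]
\item Projection intervals without histogram learning: Lemma \ref{lem:interval} bounds the clipping error by distances between observations, and bounds the probability that no bin is returned by one Laplace tail. It is our only utility statement about the histogram.

\item High-probability bound: if all observations are close to the mean, the lemma says that nothing is clipped unless the histogram is empty. This proves RA's Theorem 4.2 with its dependence assumption deleted (Theorem \ref{thm:prob}).

\item In-expectation bound: squaring the same inequality proves RA's Theorem 4.3, with a smaller bound and under weaker assumptions (Theorem \ref{thm:mse}). The data enter only through scalar sub-Gaussian estimates and union bounds.
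\end{enumerate}

We also prove privacy. Here RA's statements need one correction: their composition parameter $\varrho$ cannot be arbitrarily close to $1$. Every $\varrho\le 0.6$ is covered; see Remark \ref{rem:varrho}.

\subsection{Related Work}

Two-step private Winsorized means go back to \citet{smith2011}, and stable histograms to \citet{korolova2009} and \citet{bun2016}. Our privacy proof is the usual one; see \citet{vadhan2017}.

Arguing on the event that the whole sample is concentrated is a known idea. The closest precedent for Theorem \ref{thm:prob} is \citet[Theorem 1]{levy2021}, which also needs no independence, but treats data in a known bounded range and locates them by a private median. \citet{tsfadia2022} average fixed datasets of small diameter. In a follow-up to RA, \citet[Theorem 3.1]{sopa2026} analyze an iterative trimmed mean on deterministic data with a known bound and apply it to longitudinal regression. These works concern other estimators than the one studied here.

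The two facts behind Lemma \ref{lem:interval} are not new either. \citet[Lemma C.1]{brown2021} analyze stable histograms through the counts of good and bad bins. The occupancy of the returned bin is used by \citet[Section 4]{kamath2023}, who bound the MSE of a sample-split variant for symmetric \iid{} data. RA themselves use both occupancy and the survival of a heavy bin, on exceptional events in their MSE proof. What we add is that these facts can replace the histogram learning step altogether. For the MSE, this relies on expressing the clipping error through pairwise differences and on finding a crowded bin from an $L_1$-norm bound.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $[n]:=\{1,\dots,n\}$, $[m\pm\tau]:=[m-\tau,m+\tau]$ and $u_+:=\max\{u,0\}$. The projection onto an interval $I$ is $\Pi_I$, and $\one_n$ is the vector of ones. A data matrix $X^n\in\R^{n\times d}$ has rows $X_i$, columns $X^n_{\cdot j}$ and row average $\bar X_n$. The symbol $\lesssim$ hides absolute constants.

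The distribution $\Lap(b)$ has density $e^{-|u|/b}/(2b)$. If $\zeta\sim\Lap(b)$, then $\E|\zeta|^p=p!\,b^p$ for integers $p\ge1$, and
\begin{equation}
\label{eq:laplace}
\P(\zeta<u)\le\tfrac12e^{u/b}\quad\text{for all }u\in\R .
\end{equation}
A real random variable $W$ is $v$-sub-Gaussian if $\E e^{\lambda W}\le e^{\lambda^2v/2}$ for all $\lambda\in\R$. In this case $\E W^2\le v$ and $\P(W>u)\le e^{-u^2/(2v)}$ for $u\ge0$.

\subsection{Differential Privacy}

Two datasets are neighbors if they differ in at most one row. An algorithm $\A$ is $(\eps,\delta)$-DP if $\P(\A(x)\in S)\le e^\eps\P(\A(y)\in S)+\delta$ for all neighbors $x,y$ and measurable $S$. We use the following textbook facts.

\begin{theorem}{\citep[Proposition 2.1, Theorems 3.6, B.1 and 3.20]{dwork2014}.}
\label{thm:dp}
\begin{enumerate}[(i)]
\item Post-processing preserves DP.
\item If a real statistic differs by at most $\Delta$ between neighbors, adding $\Lap(b)$ noise makes it $(\Delta/b,0)$-DP.
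\item Under adaptive composition, the privacy parameters add.
\item For $\varrho\in(0,1)$, a composition of $d$ algorithms that are each $(\eps',\delta')$-DP is $(\tilde\eps,d\delta'+\varrho)$-DP, where $\tilde\eps=\eps'\sqrt{2d\log(1/\varrho)}+d\eps'(e^{\eps'}-1)$.
\end{enumerate}
\end{theorem}

\subsection{Concentration and Dependence}
\label{sec:assumptions}

The high-probability bound uses only the following condition.

\begin{assumption}{(Concentration).}
\label{ass:conc}
With probability at least $1-\gamma$, we have $\|X_i-\mu\|_\infty\le\tau$ for all $i\in[n]$.
\end{assumption}

RA call $X^n$ $(\tau,\gamma)^\mu_\infty$-concentrated if each row violates this inequality with probability at most $\gamma/n$. That implies Assumption \ref{ass:conc} by a union bound. The MSE bound uses the next condition instead.

\begin{assumption}{(Sub-Gaussian columns).}
\label{ass:subg}
For all $j\in[d]$ and $\theta\in\R^n$, the variable $\theta^\top(X^n_{\cdot j}-\mu_j\one_n)$ is $\rho\|\theta\|_2^2$-sub-Gaussian.
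\end{assumption}

RA's MSE bound assumes rows with mean $\mu$ and one of two models. In the first, the rows are \iid{} and their centered entries are $\rho$-sub-Gaussian. Then Assumption \ref{ass:subg} follows by multiplying moment generating functions. In the second, called \emph{log-Sobolev dependence}, the law of each column satisfies
\begin{equation}
\label{eq:lsi}
\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\le2\rho\,\E\|\nabla f\|_2^2\quad\text{for all smooth }f,
\end{equation}
and its average marginal distribution function is $M$-Lipschitz with $\rho M^2\lesssim1$. By Herbst's argument \citep[Proposition 5.4.1]{bakry2014}, \eqref{eq:lsi} implies that $f-\E f$ is $\rho L^2$-sub-Gaussian for every $L$-Lipschitz $f$. Linear $f$ give Assumption \ref{ass:subg}. This comparison of hypotheses is our only use of \eqref{eq:lsi}, and we never use $M$.

\section{Histogram Estimator}
\label{sec:hist}

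Throughout, fix $\tau>0$ and $\eps,\delta,\varrho\in(0,1)$, and set
\[
\eps':=\frac{\eps}{\sqrt{8d\log(1/\varrho)}},\qquad
\delta':=\frac\delta d,\qquad
b:=\frac4{\eps'},\qquad
s:=\frac{12\tau}{n\eps'} .
\]
All noise variables are independent of each other and of the data. Algorithm \ref{alg:interval} combines RA's Algorithms 2 and 3 at budget $(\eps'/2,\delta')$. We write it with counts in place of frequencies.

\begin{algorithm}[H]
\caption{ProjectionInterval$(z)$}
\label{alg:interval}
\begin{algorithmic}[1]
\REQUIRE $z\in\R^n$
\STATE $N_k\gets$ number of entries of $z$ in the bin $(2\tau k-\tau,\,2\tau k+\tau]$ \hfill $\forall k\in\Z$
\STATE $\tilde N_k\gets N_k+\zeta_k$ with $\zeta_k\sim\Lap(b)$ \hfill $\forall k$ with $N_k>0$
\STATE Keep bin $k$ if $N_k>0$ and $\tilde N_k\ge1+b\log(2/\delta')$
\STATE $\hat m\gets$ center of the kept bin with the largest $\tilde N_k$, or $0$ if no bin is kept
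\RETURN $\hat I:=[\hat m\pm3\tau]$
\end{algorithmic}
\end{algorithm}

Let $\F$ be the failure event that no bin is kept. The next lemma, proven in Appendix \ref{app:hist}, concerns a fixed input. Dependence therefore plays no role in it.

\begin{lemma}
\label{lem:interval}
Fix $z\in\R^n$ and $\mu\in\R$, and put $z_0:=\mu$.
\begin{enumerate}[(i)]
\item For every realization of the noise and every $x\in\R$,
\[
|\Pi_{\hat I}(x)-x|\le\max_{0\le l\le n}\big(|x-z_l|-2\tau\big)_++|\mu|\cdot\one\{\F\}.
\]
\item If at least $r>0$ of the entries $z_1,\dots,z_n$ lie in $[\mu\pm\tau]$, then $\P(\F)\le e^{-(r-2)\eps'/8}/\delta'$.
\end{enumerate}
\end{lemma}

Part (i) holds because a kept bin is occupied. Part (ii) holds because $[\mu\pm\tau]$ meets only two bins.

\section{Item-Level Mean Estimation}
\label{sec:mean}

\subsection{Mean Estimator}

Algorithm \ref{alg:mean} covers both estimators of RA. With $Z^n=X^n$ it is their Algorithm 5. If the dataset consists of two halves $X^n$ and $Z^n$, it is their sample-split estimator.\footnote{RA's Equation (1) prints $\eps$ in the noise scale of the split estimator. Their proof uses the per-coordinate budget $\eps'$, as we do.} We write $\A$ for its output and $\Xi:=(\xi_1,\dots,\xi_d)^\top$ for its final noise.

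\begin{algorithm}[H]
\caption{WinsorizedMean$(X^n,Z^n)$}
\label{alg:mean}
\begin{algorithmic}[1]
\REQUIRE $X^n,Z^n\in\R^{n\times d}$
\STATE $\hat I_j\gets\operatorname{ProjectionInterval}(Z^n_{\cdot j})$ \hfill $\forall j\in[d]$
\STATE $\A_j\gets\frac1n\sum_{i=1}^n\Pi_{\hat I_j}(X_{ij})+\xi_j$ with $\xi_j\sim\Lap(s)$ \hfill $\forall j\in[d]$
\RETURN $\A:=(\A_1,\dots,\A_d)^\top$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:privacy}
If $\varrho\le e^{-\eps/2}$, then $\eps'\le1$ and Algorithm \ref{alg:mean} is $(\eps,\delta+\varrho)$-DP, with or without sample splitting.
\end{lemma}

\begin{remark}
\label{rem:varrho}
RA state privacy for all $\varrho\in(0,1)$, but this fails as $\varrho\to1$; see Example \ref{ex:varrho}. Our condition excludes only values $\varrho>0.6$, for which an additive privacy loss of $\delta+\varrho$ offers no meaningful protection.
\end{remark}

\subsection{Theoretical Guarantees}

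Lemma \ref{lem:privacy} and the two theorems below are proven in Appendix \ref{app:mean}.

\subsubsection{High-Probability Bound}

Observations in $[\mu\pm\tau]$ are within $2\tau$ of one another, so the maximum in Lemma \ref{lem:interval}(i) vanishes on concentrated data. Unless a histogram fails, the output is then exactly $\bar X_n+\Xi$.

\begin{theorem}
\label{thm:prob}
Let $Z^n=X^n$ fulfill Assumption \ref{ass:conc}, and let $\alpha\in(0,1)$. Then, with probability at least $1-\gamma-\alpha-\frac{d^2}{\delta}e^{-(n-2)\eps'/8}$,
\[
\|\A-\mu\|_2\le\|\bar X_n-\mu\|_2+185\,\frac{\tau d\sqrt{\log(1/\varrho)}\,\log(3/\alpha)}{n\eps}.
\]
\end{theorem}

RA's Theorem 4.2 asserts this inequality for $\alpha=d\gamma$, up to a constant, with probability $1-2d\gamma-O(\frac{d^2n}{\delta}e^{-\kappa n\eps'})$ for an absolute $\kappa>0$. It is vacuous if $d\gamma\ge1$, and otherwise follows from Theorem \ref{thm:prob}. Its additional hypothesis that the data are \iid{} or log-Sobolev dependent is not needed.

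\subsubsection{In-Expectation Analysis}

Under Assumption \ref{ass:subg} and for $\tau$ as below, two observations are more than $2\tau$ apart with probability $O(n^{-2})$. We can therefore afford to replace the maximum in Lemma \ref{lem:interval}(i) by a sum. As that inequality holds pathwise, the interval need not be independent of the projected data.

\begin{theorem}
\label{thm:mse}
Let $X^n$ and $Z^n$ be equal or independent, and let both fulfill Assumption \ref{ass:subg} with the same $\mu$ and $\rho$. If $\tau^2\ge2\rho\log(4n)$ and $\eps'\le1$, then
\[
\E\|\A-\mu\|_2^2\le\frac{6d\rho}{n}+\frac{2304\,d^2\tau^2\log(1/\varrho)}{n^2\eps^2}+\frac{15\,d\|\mu\|_2^2}{\delta e^{n\eps'/16}} .
\]
\end{theorem}

For independent halves and $\tau^2\asymp\rho\log(4n)$, RA's Theorem 4.3 states that
\[
\E\|\A-\mu\|_2^2\lesssim d\rho\log(4n)\left(\frac1n+\frac{d\log(1/\varrho)}{n^2\eps^2}+\frac{dn}{\delta e^{\kappa n\eps'/2}}\right)+\frac{d\|\mu\|_2^2}{\delta e^{\kappa n\eps'}} .
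\]
Theorem \ref{thm:mse} gives this with $\kappa=1/16$, without the logarithm on the first term and without the third term. Our two parameter conditions are those of RA's proof. It takes $\eps'<1$, and it chooses $\tau$ so that the tail bound $2e^{-\tau^2/(2\rho)}$ is at most $1/(2n)$, which means $\tau^2\ge2\rho\log(4n)$.

\section{User-Level Mean Estimation}
\label{sec:user}

Suppose that each of $n$ users contributes $T$ rows. Like RA, we run Algorithm \ref{alg:mean} on the $n\times d$ matrix of user averages, here without splitting. A user affects one row of this matrix, so Lemma \ref{lem:privacy} protects all of that user's observations at once. Appendix \ref{app:user} verifies the following consequence.

\begin{corollary}
\label{cor:user}
If each user's $T\times d$ matrix fulfills Assumption \ref{ass:subg} with the same $\mu$ and $\rho$, then Theorem \ref{thm:prob} applies with $\tau^2=2\rho\log(2dn/\gamma)/T$, whatever the dependence between users. If the stacked $nT\times d$ matrix fulfills Assumption \ref{ass:subg}, then Theorem \ref{thm:mse} applies with $\rho/T$ in place of $\rho$.
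\end{corollary}

\section{Final remarks}

For a given concentration radius, dependence affects the high-probability bound only through the non-private error $\|\bar X_n-\mu\|_2$. DKW-type inequalities remain useful when the bin probabilities are themselves the target, and we have not reproved RA's results on histogram learning. Nor have we treated their variant with narrower bins or their extensions to the local model.

\appendix

\section{Proofs of Section \ref{sec:hist}}
\label{app:hist}

\begin{proof}[Proof of Lemma \ref{lem:interval}]
(i) Outside $\F$, the point $\hat m$ is the center of an occupied bin, so $|\hat m-z_l|\le\tau$ for some $l\in[n]$. On $\F$ we have $|\hat m-z_0|=|\mu|$. In both cases some $l\in\{0,\dots,n\}$ satisfies $|\hat m-z_l|\le\tau+|\mu|\one\{\F\}$, and hence
\[
|\Pi_{\hat I}(x)-x|=\big(|x-\hat m|-3\tau\big)_+\le\big(|x-z_l|-2\tau\big)_++|\mu|\one\{\F\}.
\]

(ii) The interval $[\mu\pm\tau]$ meets two bins, so one of them has $N_k\ge r/2>0$. On $\F$ this bin is not kept. By \eqref{eq:laplace},
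\[
\P(\F)\le\P\Big(\zeta_k<1+b\log\frac2{\delta'}-\frac r2\Big)\le\frac1{\delta'}\,e^{-(r-2)/(2b)}=\frac1{\delta'}\,e^{-(r-2)\eps'/8}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:mean}}
\label{app:mean}

\subsection{Proof of the High-Probability Bound}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
With probability at least $1-\gamma$ we have $|X_{ij}-\mu_j|\le\tau$ for all $i,j$. Condition on any such dataset. By Lemma \ref{lem:interval}(ii) with $r=n$, the probability that any of the $d$ histograms fails is at most $\frac{d}{\delta'}e^{-(n-2)\eps'/8}$. If none fails, Lemma \ref{lem:interval}(i) shows that no entry is moved by the projection, so $\A=\bar X_n+\Xi$.

It remains to bound the noise. Let $p:=\lceil\log(3/\alpha)\rceil$, so that $2\le p\le2\log(3/\alpha)$. By Jensen's inequality,
\[
\E\Big[\Big(\frac1d\sum_{j=1}^d\xi_j^2\Big)^{p/2}\Big]\le\E|\xi_1|^p=p!\,s^p\le(ps)^p .
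\]
Markov's inequality gives $\|\Xi\|_2\le e\cdot ps\sqrt d$ except with probability $e^{-p}\le\alpha$. The claim follows from a union bound, the triangle inequality and $24e\sqrt8<185$.
\end{proof}

\subsection{Proof of the In-Expectation Bound}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
Fix a coordinate $j$ and write $X_i,Z_l,\mu$ for $X_{ij},Z_{lj},\mu_j$. Put $Z_0:=\mu$ and $D_i:=\max_{0\le l\le n}(|X_i-Z_l|-2\tau)_+$. Lemma \ref{lem:interval}(i) gives
\[
|\A_j-\xi_j-\mu|\le\Big|\frac1n\sum_{i=1}^nX_i-\mu\Big|+\frac1n\sum_{i=1}^nD_i+|\mu|\one\{\F\}.
\]
The first term on the right has second moment at most $\rho/n$, by Assumption \ref{ass:subg} with $\theta=\one_n/n$. Since $\xi_j$ is centered and independent of $\A_j-\xi_j$, squaring yields
\begin{equation}
\label{eq:mse}
\E(\A_j-\mu)^2\le2s^2+3\Big(\frac\rho n+\max_{i\in[n]}\E D_i^2+\mu^2\,\P(\F)\Big).
\end{equation}

\emph{Clipping.} Each $X_i-Z_l$ is $2\rho$-sub-Gaussian. If $l=0$ or $Z^n=X^n$, this is Assumption \ref{ass:subg} with $\|\theta\|_2^2\le2$, and otherwise it follows from independence. We bound the maximum in $D_i^2$ by a sum and integrate the tails. As $(2\tau+u)^2\ge4\tau^2+u^2$ and $e^{-\tau^2/\rho}\le(4n)^{-2}$,
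\[
\E D_i^2\le(n+1)\int_0^\infty2u\cdot2e^{-(2\tau+u)^2/(4\rho)}\,du\le8\rho(n+1)e^{-\tau^2/\rho}\le\frac\rho n .
\]

\emph{Failure.} The sum $S:=\sum_{l=1}^n|Z_l-\mu|$ is the maximum of $\sum_{l=1}^n\theta_l(Z_l-\mu)$ over $\theta\in\{-1,1\}^n$. Each of these $2^n$ variables is $n\rho$-sub-Gaussian, so
\[
\P(S>n\tau/2)\le2^ne^{-n\tau^2/(8\rho)}\le(4/n)^{n/4}\le e^{1-n/4},
\]
where the last step uses $v\le e^{v-1}$ with $v=4/n$. If $S\le n\tau/2$, at least $n/2$ of $Z_1,\dots,Z_n$ lie in $[\mu\pm\tau]$. Applying Lemma \ref{lem:interval}(ii) conditionally on $Z^n$ and using $\eps',\delta'\le1$, we get
\[
\P(\F)\le e^{1-n/4}+\frac1{\delta'}\,e^{-(n-4)\eps'/16}\le\frac{5d}{\delta}\,e^{-n\eps'/16}.
\]

Insert both estimates into \eqref{eq:mse} and sum over $j$. The noise contributes $2ds^2$, which is the middle term of the claim.
\end{proof}

\subsection{Proof of Privacy}

\begin{proof}[Proof of Lemma \ref{lem:privacy}]
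We use Theorem \ref{thm:dp} throughout. Fix two neighboring datasets and a coordinate $j$. Let each bin report $\tilde N_k$ if it is kept, and a blank otherwise. The reports are independent, and $\hat I_j$ is a function of them. Their laws agree under the two datasets except in at most two bins, where the counts are $N$ and $N+1$ in some order. If $N\ge1$, the report is a post-processed Laplace mechanism and costs $(\eps'/4,0)$. If $N=0$, its two laws have total variation distance $\P(\zeta_k\ge b\log(2/\delta'))=\delta'/4$, so it costs $(0,\delta'/4)$. Hence $\hat I_j$ is $(\eps'/2,\delta')$-DP.

For a fixed interval, the projected average differs by at most $6\tau/n$ between neighbors, so releasing $\A_j$ costs a further $(\eps'/2,0)$. Each coordinate is thus $(\eps',\delta')$-DP. Finally, $\log(1/\varrho)\ge\eps/2$ gives $d(\eps')^2\le\eps/4$. In particular $\eps'\le1$ and $e^{\eps'}-1\le2\eps'$. Theorem \ref{thm:dp}(iv) now applies with $\tilde\eps\le\eps/2+2d(\eps')^2\le\eps$.
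\end{proof}

\begin{example}{(Privacy Fails for $\varrho$ Near One).}
\label{ex:varrho}
Let $d=1$ and $Z^n=X^n$, and consider the neighbors $(0,\dots,0)$ and $(3\tau,0,\dots,0)$. As $n\to\infty$, both give $\hat m=0$ with probability tending to one. The probabilities of $\{\A>3\tau/(2n)\}$ therefore tend to $q:=\frac12e^{-\eps'/8}$ and $1-q$, respectively. So $(\eps,\delta+\varrho)$-DP for all $n$ requires $1-\varrho-\delta\le(1+e^\eps)q$. Fix $\eps$, take $\delta=(1-\varrho)/2$ and let $\varrho\to1$. Then $\eps'$ grows like $(1-\varrho)^{-1/2}$, so $q=o(1-\varrho)$ and the requirement is violated.
\end{example}

\section{Proofs of Section \ref{sec:user}}
\label{app:user}

\begin{proof}[Proof of Corollary \ref{cor:user}]
In the first case, each of the $nd$ centered entries of the matrix of averages is $\rho/T$-sub-Gaussian. A union bound gives Assumption \ref{ass:conc}. In the second case, a combination of user averages with weights $\theta\in\R^n$ is a combination of the original rows whose weights have squared norm $\|\theta\|_2^2/T$. This is Assumption \ref{ass:subg} with $\rho/T$.
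\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bobkov and G{\"o}tze(2010)]{bobkov2010}
S.~G. Bobkov and F.~G{\"o}tze.
Concentration of empirical distribution functions with applications to non-i.i.d.\ models.
\emph{Bernoulli}, 16(4):1385--1414, 2010.

\bibitem[Brown et~al.(2021)]{brown2021}
G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman and L.~Zakynthinou.
Covariance-aware private mean estimation without private covariance estimation.
In \emph{NeurIPS}, 2021. arXiv:2106.13329.

\bibitem[Bun et~al.(2016)]{bun2016}
M.~Bun, K.~Nissim and U.~Stemmer.
Simultaneous private learning of multiple concepts. In \emph{ITCS}, 2016.

\bibitem[Dwork and Roth(2014)]{dwork2014}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

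\bibitem[Kamath et~al.(2023)]{kamath2023}
G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke and J.~Ullman.
A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

\bibitem[Karwa and Vadhan(2018)]{karwa2018}
V.~Karwa and S.~Vadhan.
Finite sample differentially private confidence intervals. In \emph{ITCS}, 2018. arXiv:1711.03908.

\bibitem[Korolova et~al.(2009)]{korolova2009}
A.~Korolova, K.~Kenthapadi, N.~Mishra and A.~Ntoulas.
Releasing search queries and clicks privately. In \emph{WWW}, 2009.

\bibitem[Levy et~al.(2021)]{levy2021}
D.~Levy, Z.~Sun, K.~Amin, S.~Kale, A.~Kulesza, M.~Mohri and A.~T. Suresh.
Learning with user-level privacy. In \emph{NeurIPS}, 2021. arXiv:2102.11845.

\bibitem[Roth and Avella-Medina(2025)]{roth2025}
V.~Roth and M.~Avella-Medina.
Differential privacy with dependent data. arXiv:2511.18583, 2025.

\bibitem[Smith(2011)]{smith2011}
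A.~Smith.
Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

\bibitem[Sopa et~al.(2026)]{sopa2026}
G.~Sopa, M.~Avella Medina and C.~Rush.
Differentially private inference for longitudinal linear regression. arXiv:2601.10626, 2026.

\bibitem[Tsfadia et~al.(2022)]{tsfadia2022}
E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour and U.~Stemmer.
FriendlyCore: Practical differentially private aggregation. In \emph{ICML}, 2022. arXiv:2110.10132.

\bibitem[Vadhan(2017)]{vadhan2017}
S.~Vadhan.
The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\end{document}
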